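# An asymptotically optimal Levenberg–Marquardt method for Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ independent, rotation-invariant Gaussian polynomial equations in $n$ real unknowns, with fixed degree at least two and a nonzero constant term, as $n\to\infty$ and $m/n\to\alpha\in(0,1]$. We determine the smallest residual that any method can reach in a given ball about the origin if it evaluates the function and its Jacobian at $o(n)$ points. A Levenberg–Marquardt method with mutually orthogonal steps comes arbitrarily close to this residual in a number of iterations independent of $n$. For $\alpha<1$ there is an explicit critical radius. Above it, a bounded number of iterations leads to quadratic convergence to an exact root. Below it, every method needs a number of evaluations at least proportional to $n$. For $\alpha=1$, if linear and quadratic terms are present and the ball is large enough, the best residual after $K$ evaluations, in the limit $n\to\infty$, is $(0.635\ldots+o(1))^K$. This rate is approached by cooling the squared step lengths geometrically, with ratio close to the positive root of $2C^4+C^3=1$. All results hold with probability tending to one.

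**Keywords:** nonlinear equations; Levenberg–Marquardt method; cooling schedule; random polynomial systems; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 90C30, 60B20

## 1. Introduction

For a large system of nonlinear equations, a basic measure of the cost of a solver is how often it evaluates the equations and their derivatives. We consider

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. The Levenberg–Marquardt (LM) method [1, 2] takes the step

$$\tilde d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k, \tag{1.2}$$

where $F_k=F(x_k)$ and $J_k=J(x_k)$. We write $\|\cdot\|$ for the Euclidean and operator norms.

Many rules have been proposed for the parameter and the step size. Yamashita and Fukushima [3] and Fan and Yuan [4] obtained quadratic convergence under a local error bound, with $\lambda_k=\|F_k\|^2$ and $\lambda_k=\|F_k\|$, respectively. Fan obtained cubic convergence by reusing the Jacobian in a second step [5], and later added a line search [6]. Zhu, Yang and Cao [7] controlled that line search by a temperature with cooling rule $T_{k+1}=0.99\,T_k$. They compared these methods by their numbers of evaluations, and suggested using different LM parameters at different stages.

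Local convergence orders do not settle such comparisons. They do not say how many evaluations are needed to get near a root, or whether a quite different method would need fewer. Worst-case lower bounds for a class of Gauss–Newton methods were recently studied by Yudin and Gasnikov [8]. We ask what the best of *all* methods can do on a typical large system.

Our model is the class of rotation-invariant Gaussian polynomial systems, which contains the Kostlan–Shub–Smale systems [9]. For this class, Montanari and Subag [10] identified a residual level that a first-order method approaches on the unit sphere. They also showed [11] that this level cannot be improved by algorithms whose output depends on the coefficients with a dimension-free Lipschitz constant, a type of hardness introduced for spin glasses in [12]. Their positive result gives small residuals, whereas their work on exact roots [13] concerns homogeneous systems. The Lipschitz requirement is not in general met by methods with acceptance tests, restarts, nearly singular linear solves, or a number of iterations growing with $n$.

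We prove three results for this model, with $m/n\to\alpha\in(0,1]$; see Assumption 2.1.

First, no method using $o(n)$ evaluations improves on the level of [10] (Theorem 3.1). No continuity is assumed, and computation between evaluations is unlimited. This complements [11], where the algorithm must be Lipschitz but may read all coefficients.

Second, an LM method with orthogonal steps approaches that level in a bounded number of iterations (Theorem 2.1). For $\alpha<1$ it leads to an exact root in every ball larger than a critical one (Theorem 2.2). The cost of solving (1.1) to a fixed small tolerance therefore jumps from $O(1)$ to $\Omega(n)$ evaluations at the critical radius.

Third, for square systems with linear and quadratic terms, in a sufficiently large ball, the optimal convergence rate in the limit $n\to\infty$ is linear. Its factor per evaluation is $0.635\ldots$, whatever the degree and the variances (Theorems 4.1 and 4.2).

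All three results come from an approximate conservation law for the optimal value of the LM subproblem, which holds along the search directions of every method. Several ingredients are borrowed. Orthogonal increments were used by Subag [14] and in [10], and the formula for the limiting residual is from [10]. Gaussian conditioning along orthogonalized iterates appears, for a fixed number of iterations, in [15, 16]. Following a resolvent along characteristics is a standard device of random matrix theory; see [17]. Determining the LM parameter from the step length follows Moré [18].

Section 2 presents the algorithm and its global convergence. Section 3 proves the lower bound. Section 4 determines the optimal rate for square systems, and Section 5 concludes.

## 2. Algorithm and global convergence

The method is governed by a *schedule* of positive temperatures $T_1,\dots,T_K$. Unlike in [7], the temperature is the squared length of the step.

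---

**Algorithm 1** Orthogonal LM (OLM) algorithm.

**Step 0.** Choose $T_1,\dots,T_K>0$. Set $x_0=0$, $\Pi_0=I$ and $k:=0$.

**Step 1.** If $k=K$, stop. Otherwise compute $F_k$ and $A_k=J_k\Pi_k$.

**Step 2.** Let $s_{k+1}$ be a (measurably chosen) solution of

$$\min_d\|F_k+A_kd\|^2\quad\text{s.t.}\quad \Pi_kd=d,\quad\|d\|^2=T_{k+1}. \tag{2.1}$$

**Step 3.** Set $x_{k+1}=x_k+s_{k+1}$ and $\Pi_{k+1}=\Pi_k-s_{k+1}s_{k+1}^T/T_{k+1}$. Let $k:=k+1$ and go to Step 1.

---

**Remark 2.1.** The proof of Lemma 2.3 shows that, with probability tending to one, $s_{k+1}$ also minimizes over $\|d\|^2\le T_{k+1}$. It is then the LM step (1.2) for the matrix $A_k$ and some $\lambda_k>0$, or else the Gauss–Newton step plus a null vector of $A_k$.

**Assumption 2.1.** *(a) The polynomial $\xi(q)=\sum_{p=0}^Da_pq^p$ is fixed, with $a_p\ge0$, $a_0>0$, $a_D>0$ and $D\ge2$.*

*(b) With independent standard normal coefficients $g$,*

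$$F_i(x)=\frac1{\sqrt n}\sum_{p=0}^D\sqrt{a_p}\sum_{j_1,\dots,j_p=1}^ng_{i,j_1\dots j_p}\,x_{j_1}\cdots x_{j_p},\qquad i=1,\dots,m.$$

*(c) $n\to\infty$ and $m/n\to\alpha\in(0,1]$.*

This assumption is in force throughout. Each component has covariance $\xi(\langle x,y\rangle)/n$, and $\xi(q)=(1+q)^D$ gives the Kostlan–Shub–Smale systems. We write w.h.p. for "with probability tending to one", and $\mathbb B_Q=\{x:\|x\|^2\le Q\}$.

By the usual net argument, each coefficient tensor has norm $O(\sqrt n)$ as a multilinear form. Hence there is $L=L(\xi,Q)$ such that, for large $n$ and with probability at least $1-e^{-n}$,

$$\|F(x)\|\le L,\quad\|J(x)\|\le L,\quad\|J(x)-J(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb B_Q. \tag{2.2}$$

The next two lemmas will also be applied to other methods. Let $e_1,\dots,e_t$ be random orthonormal vectors. Put $V_k=\operatorname{span}(e_1,\dots,e_k)$ and $V_0=\{0\}$, and let $\Pi_k$ project onto $V_k^\perp$. Let $\mathcal F_k$ be generated by a random seed independent of $F$ and by the restrictions of $F$ and $J$ to $V_0,\dots,V_k$. We call $(e_k)$ an *adapted frame* if each $e_k$ is $\mathcal F_{k-1}$-measurable.

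For an adapted frame and a deterministic $c\in\mathbb R^t$, put

$$s_k=c_ke_k,\quad T_k=c_k^2,\quad x_k=\sum_{i\le k}s_i,\quad q_k=\sum_{i\le k}T_i,\quad b_k=\xi'(q_k),\quad A_k=J(x_k)\Pi_k.$$

For $k\ge1$, put

$$f_k=F_{k-1}+A_{k-1}s_k,\qquad\beta_k=b_k-b_{k-1},\qquad\nu_k=\xi(q_k)-\xi(q_{k-1})-b_{k-1}T_k.$$

We also set $f_0=0$, $A_{-1}=0$, $b_{-1}=0$, $\beta_0=\xi'(0)$ and $\nu_0=\xi(0)$, and let $\mathcal F_{-1}$ be generated by the seed. The OLM algorithm fits this notation with $c_k=\sqrt{T_k}$.

**Lemma 2.1.** *For $0\le k\le t$, on a possibly enlarged probability space,*

$$F_k=f_k+\sqrt{\nu_k/n}\;g_k,\qquad A_k=\big(A_{k-1}+\sqrt{\beta_k/n}\;G_k\big)\Pi_k, \tag{2.3}$$

*where $g_k\in\mathbb R^m$ and $G_k\in\mathbb R^{m\times n}$ have independent standard normal entries, independent of $\mathcal F_{k-1}$ and of the earlier $g_i,G_i$.*

*Proof.* The case $k=0$ is immediate. Each component of $\sqrt nF$ is a standard Gaussian vector in a Euclidean space of polynomials. By rotation invariance, distinct monomials in any orthonormal coordinates are orthogonal in this space.

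For a subspace $V\subset\mathbb R^n$, let $\mathcal N_V$ consist of the polynomials in this space that vanish on $V$ together with their gradients. It is spanned by the monomials of degree at least two in the coordinates of $V^\perp$. Knowing $F$ and $J$ on $V$ is the same as knowing the projections of the components onto $\mathcal N_V^\perp$.

The subspace $\mathcal N_{V_k}\subset\mathcal N_{V_{k-1}}$ is $\mathcal F_{k-1}$-measurable. By induction, given $\mathcal F_{k-1}$, the projections of the components of $\sqrt nF$ onto $\mathcal N_{V_{k-1}}$ are independent standard Gaussian vectors of that subspace. For $v\in V_{k-1}$ and $z\perp V_{k-1}$, the projection of $F$ is the remainder $F(v+z)-F(v)-J(v)z$. At $v=x_{k-1}$, each of its components has conditional covariance

$$\tfrac1n\big[\xi(q_{k-1}+\langle z,z'\rangle)-\xi(q_{k-1})-b_{k-1}\langle z,z'\rangle\big].$$

At $z=z'=s_k$ the variance is $\nu_k/n$. The derivatives there along $u,u'\perp V_k$ have covariance $\beta_k\langle u,u'\rangle/n$ and are uncorrelated with the value. Completing $G_k$ on $V_k$ by independent normal variables gives (2.3). □

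For $\lambda>0$, the optimal value of the LM subproblem is

$$\Psi(f,A,\lambda)=\min_d\{\|f+Ad\|^2+\lambda\|d\|^2\}=\lambda f^T(AA^T+\lambda I)^{-1}f.$$

It lies in $[0,\|f\|^2]$ and is nondecreasing and concave in $\lambda$. We parametrize $\lambda$ by

$$\lambda(P,b)=\frac{(P-b)(P-\alpha b)}P,\qquad P>b\ge0. \tag{2.4}$$

Then $\partial_P\lambda=1-\alpha b^2/P^2>0$ and $\partial_b\lambda=-1-\alpha+2\alpha b/P\in[-2,0]$. In particular, $P\mapsto\lambda(P,b)$ maps $(b,\infty)$ increasingly onto $(0,\infty)$. Define

$$Y_k(P)=\Psi\big(F_k,A_k,\lambda(P,b_k)\big),\qquad Y_k^-(P)=\Psi\big(f_k,A_{k-1}\Pi_k,\lambda(P,b_{k-1})\big),$$

$$\varepsilon_k(P)=\frac{Y_k(P)}{P-b_k}-\frac{Y_k^-(P)}{P-b_{k-1}}-\frac{\alpha\nu_k}P. \tag{2.5}$$

The conservation law says that the errors $\varepsilon_k$ are negligible, even when a number of them proportional to $n$ are added up.

**Lemma 2.2.** *For all $Q,M,\epsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Take any adapted frame with $t\le\delta n$, any $c$ with $\|c\|^2\le Q$, and $0\le j\le t$. For $j\le k\le t$, let $P_k\in[b_k+1/M,M]$ and $\omega_k\in[0,M]$ be deterministic. Then*

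$$\mathbb P\Big(\Big|\sum_{k=j}^t\omega_k\varepsilon_k(P_k)\Big|>\epsilon\Big)\le e^{-\delta n}.$$

*Proof.* Constants in $O(\cdot)$ depend only on $\xi,Q,M$.

*Interpolation.* Interpolate the Gaussian increments in (2.3) by independent Brownian bridges, and concatenate them. By Lemma 2.1 this gives a matrix Brownian motion $X(b)$, $0\le b\le b_t\le\xi'(Q)$, with

$$A_k=X(b_k)\Pi_k. \tag{2.6}$$

It also gives a Brownian motion in $\mathbb R^m$ run for time $\sum\nu_k\le\xi(Q)$. All entries have variance $1/n$ per unit time.

Stage $k$ has two parts. First $A=X(b)\Pi_k$ moves as $b$ goes from $b_{k-1}$ to $b_k$, with $f=f_k$ fixed. Then $f$ moves from $f_k$ to $F_k$ in time $\nu_k$, with $A=A_k$ and $b=b_k$ fixed. The increments in stage $k$ are independent of all that precedes it. During this stage put $P=P_k$, $\lambda=\lambda(P,b)\ge M^{-3}$, and

$$W=AA^T,\quad R=(W+\lambda I)^{-1},\quad\tau=\frac{\operatorname{tr}R}n,\quad\bar\tau=\frac\alpha{P-\alpha b},\quad Z=\Big(1-\frac{\alpha b}P\Big)f^TRf.$$

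Since $Z=\Psi(f,A,\lambda)/(P-b)$, the increment of $Z$ over the stage is $\varepsilon_k(P_k)+\alpha\nu_k/P_k$.

*A good event.* Fix $\eta>0$. We claim that, outside an event of probability $e^{-\Omega(n)}$, at all times

$$\|f\|=O(1),\qquad|\tau-\bar\tau|\le\eta+O(t/n). \tag{2.7}$$

For a standard Brownian motion $w$ in $\mathbb R^d$, Doob's inequality applied to $\exp(\|w\|^2/4h)$ gives

$$\mathbb P\Big(\sup_{u\le h}\|w(u)\|^2>4hd\Big)\le e^{-d/2}. \tag{2.8}$$

Together with (2.2), this proves the bound on $f$.

For the trace, $W$ differs from $XX^T$ by a matrix of rank at most $t$. Replacing $A$ by $X$ therefore changes $\tau$ by at most $t/(n\lambda)$. For fixed $(P,b)$, the Marchenko–Pastur theorem [19] says that $n^{-1}\mathbb E\operatorname{tr}(XX^T+\lambda I)^{-1}$ tends to the positive solution $s$ of

$$s\Big(\lambda+\frac b{1+bs}\Big)=\alpha.$$

By (2.4) this solution is $\bar\tau$. The normalized trace is $O(n^{-1/2})$-Lipschitz in $X$ for the Frobenius norm, and $O(1)$-Lipschitz in $\lambda$. Gaussian concentration thus controls it on any fixed finite grid of pairs $(P,b)$, with failure probability $e^{-\Omega(n^2)}$. By (2.8) with $d=mn$, it varies by $O(\sqrt h)$ within the cells of a grid of mesh $h\le1$. Taking $h$ small proves (2.7).

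*Drift.* In the first part of stage $k$,

$$dW=dA\,A^T+A\,dA^T+\frac{n-k}nI\,db,\qquad dW\,R\,dW=\frac1n\big[\operatorname{tr}(WR)I+\operatorname{tr}(R)W+2WR\big]db.$$

Using $WR=I-\lambda R$, Itô's formula gives

$$dR=-R(dA\,A^T+A\,dA^T)R+\Big[\tau R+\Big(\frac{m-n+k}n-2\lambda\tau-\partial_b\lambda\Big)R^2+\frac2nWR^3\Big]db.$$

From (2.4) we have the two identities

$$\alpha-1-2\lambda\bar\tau-\partial_b\lambda=0,\qquad\partial_b(1-\alpha b/P)=-\bar\tau\,(1-\alpha b/P).$$

Hence, on the good event, the drift of $Z$ per unit time is $O(\zeta)$, where $\zeta=\eta+(t+1)/n+|m/n-\alpha|$. In the second part of the stage the drift is $(1-\alpha b/P)\tau=\alpha/P+O(\zeta)$.

*Fluctuations.* The quadratic variation of $Z$ per unit time is at most $4\|Rf\|^2\|A^TRf\|^2/n$ in the first part and $4\|Rf\|^2/n$ in the second. Both are $O(1/n)$ on the good event, because $\|A^TR\|\le\lambda^{-1/2}$.

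The total time is at most $\xi'(Q)+\xi(Q)$, whatever $t$ is. On the good event, therefore, $\sum\omega_k\varepsilon_k=N+O(\zeta)$, where $N$ is the final value of a continuous local martingale with $\langle N\rangle=O(1/n)$. Choose $\eta$ and $t/n$ so small that the drift term is at most $\epsilon/2$. The exponential martingale inequality $\mathbb P(|N|\ge u,\ \langle N\rangle\le v)\le2e^{-u^2/2v}$ completes the proof. □

**Lemma 2.3.** *Fix a schedule. Put $\psi_0=0$ and*

$$\Theta_k(P)=(P-b_k)\Big(\frac{\psi_k}{P-b_{k-1}}+\frac{\alpha\nu_k}P\Big),\qquad\psi_{k+1}=\sup_{P>b_k}\{\Theta_k(P)-\lambda(P,b_k)T_{k+1}\}. \tag{2.9}$$

*For the OLM algorithm, $\|f_k\|^2\to\psi_k$ and $\|F_k\|^2\to\rho_k:=\psi_k+\alpha\nu_k$ in probability. Moreover, $\Theta_k$ is concave as a function of $\lambda=\lambda(P,b_k)$.*

*Proof.* Suppose $\|f_k\|^2\to\psi_k$. Then $\|F_k\|^2\to\rho_k$ by (2.3). For $k\ge1$, the optimality condition of (2.1) makes $A_{k-1}^Tf_k$ parallel to $s_k$. Thus $(A_{k-1}\Pi_k)^Tf_k=0$, which is also true for $k=0$. It follows that $Y_k^-(P)=\|f_k\|^2$ for every $P$. Lemma 2.2 now gives $Y_k(P)\to\Theta_k(P)$, and concavity passes to the limit.

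By Lagrange duality,

$$\min_{\|d\|^2\le T_{k+1}}\|F_k+A_kd\|^2=\sup_{\lambda>0}\{\Psi(F_k,A_k,\lambda)-\lambda T_{k+1}\}. \tag{2.10}$$

Since $\Psi$ is monotone in $\lambda$ and w.h.p. bounded, the supremum is approximated within $hT_{k+1}$ on a fixed finite grid of mesh $h$. So (2.10) tends to $\psi_{k+1}$.

It remains to show that (2.1) and (2.10) have the same value w.h.p. If $\alpha<1$ or $A_k=0$, then $A_k$ has a null vector in $V_k^\perp$, and adding a multiple of it moves a minimizer to the sphere. Otherwise $\alpha=1$ and $b_k,\beta_k,\nu_k>0$. Then $\lambda=(P-b_k)^2/P$, so $\psi_{k+1}>0$, while $\Theta_k(P)\to0$ as $P\downarrow b_k$. An interior minimizer in (2.10) would be an unconstrained one, with value at most $Y_k(P)$ for every $P$. The probability of this tends to zero. □

For $q_{k+1}$ in a bounded interval, (2.9) gives

$$\psi_{k+1}\le\rho_k,\qquad\rho_{k+1}\le\rho_k+O(T_{k+1}^2). \tag{2.11}$$

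We next define the optimal squared residual $\Phi$. Let $h(q)=\xi(q)\xi'(q)/q$. If $a_1>0$, then $h$ is strictly convex and has a unique minimizer $\bar q>0$. If $a_1=0$, put $\bar q=0$. For $\psi\ge0$ let

$$H(q,\psi)=\inf_{P>\xi'(q)}\Big\{\lambda(P,\xi'(q))+\frac{\xi''(q)\psi}{P-\xi'(q)}\Big\}. \tag{2.12}$$

This function is continuous and nondecreasing in $\psi$, and

$$2\sqrt{(1-\alpha)\xi''\psi}\le H\le2\sqrt{\xi''\psi}. \tag{2.13}$$

Define $\Phi\ge0$ by

$$\Phi(q)=\Big(\sqrt{\alpha\xi(q)}-\sqrt{q\xi'(q)}\Big)_+^2\quad(q\le\bar q),\qquad\Phi'(q)=-H(q,\Phi(q))\quad(q\ge\bar q). \tag{2.14}$$

The differential equation has a unique forward solution because $H$ is monotone in $\psi$. In the notation of [10], $\Phi(1)=2\alpha\,u_{\rm alg}(\alpha,\xi)$.

Let $q^*>0$ be the first zero of $\Phi$. It is finite. Indeed, with $w=P-b$ we have $\lambda\ge\frac12\min\{w,w^2/b\}$. So $H$ is at least a constant multiple of $q^{-1/3}\psi^{2/3}$ for $q\ge1$ and bounded $\psi$. Since $q\xi'/\xi$ is strictly increasing and $H(q,0)=0$, $\Phi$ vanishes on all of $[q^*,\infty)$. For example, $q^*=\alpha/(D-\alpha)$ when $\xi=(1+q)^D$ and $\alpha\le D/(2D-1)$.

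We shall also use

$$S(P,q)=(P-\xi'(q))\Big(\frac{\alpha\xi(q)}P-q\Big).$$

If $0<q\le\bar q$ and $q<q^*$, direct calculation shows that

$$P=\sqrt{\alpha h(q)}\quad\text{satisfies}\quad P>\xi'(q)\quad\text{and}\quad S(P,q)=\frac{q\,(P-\xi'(q))^2}{\xi'(q)}=\Phi(q). \tag{2.15}$$

**Theorem 2.1.** *Under Assumption 2.1, for all $Q,\epsilon>0$ there is a schedule, independent of $n$, with $q_K=Q$ and $\rho_K<\Phi(Q)+\epsilon$. Hence the OLM algorithm returns $x_K$ with $\|x_K\|^2=Q$ and $\|F(x_K)\|^2\le\Phi(Q)+\epsilon$ w.h.p.*

*Proof.* Let $\hat q=\min\{Q,\bar q,q^*\}$. The schedule has two stages.

*Stage 1: from $0$ to $\hat q$.* If $\hat q=0$ this stage is empty, and $\rho_0=\Phi(0)$. Otherwise fix $\tilde q\in(0,\hat q)$. Put $\tilde P=\sqrt{\alpha h(\tilde q)}$ and $\kappa=\alpha/\tilde P^2=1/h(\tilde q)$, and choose

$$T_{k+1}=\frac{\kappa\,\xi(q_k)b_k-q_k}{1-\kappa b_k^2}=\frac{\partial_PS(\tilde P,q_k)}{\partial_P\lambda(\tilde P,b_k)}. \tag{2.16}$$

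Suppose $q_k<\tilde q$. The denominator is positive by (2.15). The numerator is positive because $h$ decreases on $(0,\bar q]$. Strict convexity of $\xi$ gives

$$\tilde q=\kappa\xi(\tilde q)\xi'(\tilde q)>\kappa b_k\big(\xi(q_k)+b_k(\tilde q-q_k)\big),$$

which is equivalent to $q_{k+1}<\tilde q$. Thus $q_k$ increases and $T_k\to0$. By (2.16), the limit of $q_k$ is $\tilde q$.

We claim that $\Theta_k(P)\ge S(P,q_k)$ for all $P>b_k$, with equality at $\tilde P$. For $k=0$ the two functions coincide. If the claim holds for $k$, their derivatives agree at $\tilde P$. By (2.16) and concavity in $\lambda$, the supremum in (2.9) is then attained at $\tilde P$. Hence

$$\psi_{k+1}\ge S(P,q_k)-\lambda(P,b_k)T_{k+1}=(P-b_k)\Big(\frac{\alpha(\xi(q_{k+1})-\nu_{k+1})}P-q_{k+1}\Big),$$

with equality at $\tilde P$. Substituting this in $\Theta_{k+1}$ proves the claim for $k+1$.

The equality case gives $\rho_k\to S(\tilde P,\tilde q)=\Phi(\tilde q)$. Take $\tilde q$ close to $\hat q$, stop at a large $k$, and add one short step to reach $\hat q$. By (2.11), the limiting squared residual then exceeds $\Phi(\hat q)$ by less than $\epsilon/2$.

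*Stage 2: from $\hat q$ to $Q$.* If $Q>\hat q$, use equal temperatures $T$. On this interval $\Phi'=-H(q,\Phi)$. When $T_k=T_{k+1}=T$, we have $\beta_k\ge\xi''(q_{k-1})T$ and $\lambda(P,b_k)\ge\lambda(P,b_{k-1})-2\beta_k$. So (2.9) gives

$$\psi_{k+1}\le\psi_k-TH(q_{k-1},\psi_k)+\nu_k+2\beta_kT=\psi_k-TH(q_{k-1},\psi_k)+O(T^2).$$

Let $\Delta_k=\psi_k-\Phi(q_k)$. If $\Delta_k\ge0$, monotonicity and uniform continuity of $H$ give $\Delta_{k+1}\le\Delta_k+o(T)$. If $\Delta_k<0$, then $\Delta_{k+1}\le O(T)$. The first step of the stage is covered by (2.11). There are $O(1/T)$ steps, so $\rho_K\le\Phi(Q)+\epsilon/2+o(1)$ as $T\to0$. □

**Theorem 2.2.** *Under Assumption 2.1, let $\alpha<1$ and $Q>q^*$. There are $\vartheta\in(\alpha,1)$ and a schedule of length $K$, both independent of $n$, with the following property. Run the OLM algorithm in the first $\lfloor\vartheta n\rfloor$ variables, with the others set to zero. Then take Gauss–Newton steps $x_{k+1}=x_k-J_k^+F_k$ in all variables. W.h.p. the iterates converge to a root in $\mathbb B_Q$, and*

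$$\|F(x_{K+l})\|\le2^{-2^l}\qquad\text{for all }l\ge0.$$

*Proof.* We first show that $q^*$ is upper semicontinuous in $\alpha$. If $q^*<\bar q$, it solves $q\xi'/\xi=\alpha$, and the assertion is clear. Otherwise, note that $\Phi$ depends continuously on $\alpha$. By (2.13), $(\sqrt\Phi)'\le-\sqrt{(1-\alpha)\xi''}$ wherever $q>\bar q$ and $\Phi>0$. So for nearby ratios, $\Phi$ is small at $q^*$ and vanishes soon afterwards.

Choose $\vartheta$ and $Q'$ with $q^*(\alpha/\vartheta)<Q'<Q$, and put $b=\xi'(Q')>0$. Up to a scalar factor, the restricted system satisfies Assumption 2.1 with ratio $\alpha/\vartheta$. By Theorem 2.1, a suitable schedule gives $\|x_K\|^2=Q'$ and makes $\|F_K\|$ smaller than any prescribed constant w.h.p.

Write $J_K=(J^{(1)},J^{(2)})$ for the used and unused columns. For $d\le N$, the singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [20]. By (2.6), $J^{(1)}$ differs from a Gaussian matrix with entry variance $b/n$ by a matrix of rank at most $K$. So w.h.p. at most $K$ of its $m$ singular values are below $\sigma_1=\frac12\sqrt b(\sqrt\vartheta-\sqrt\alpha)$. Let $U$ be the corresponding left singular subspace.

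The matrix $J^{(2)}$ involves only coefficients that do not occur in the restricted system. Given that system, its entries are independent $N(0,b/n)$. Hence w.h.p. $\|J^{(2)}\|\le3\sqrt b$, and $\|J^{(2)T}u\|\ge\sigma_2\|u\|$ on $U$, where $\sigma_2=\frac12\sqrt{(1-\vartheta)b}$. For a unit vector $u=u_1+u_2$ with $u_1\in U$ and $u_2\perp U$,

$$\|J_K^Tu\|\ge\max\big\{\sigma_1\|u_2\|,\ \sigma_2\|u_1\|-3\sqrt b\,\|u_2\|\big\}\ge\sigma,$$

where $\sigma>0$ depends neither on $n$ nor on the schedule.

Let $r=\min\{\sigma/(2L),\sqrt Q-\sqrt{Q'}\}$ and $L'=\max\{1,2L/\sigma^2\}$. By (2.2), the smallest singular value of $J$ is at least $\sigma/2$ within distance $r$ of $x_K$. In that ball a Gauss–Newton step has length at most $2\|F_k\|/\sigma$ and gives $\|F_{k+1}\|\le L'\|F_k\|^2$. Choose the schedule so that $\|F_K\|\le\min\{1/(2L'),\sigma r/4\}$ w.h.p. By induction, the residual at least halves at each step, the steps have total length at most $r$, and $L'\|F_{K+l}\|\le2^{-2^l}$. □

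## 3. Lower bound for the number of evaluations

A *method with $K$ evaluations* chooses points $z_1,\dots,z_K\in\mathbb R^n$ in turn, receives $F(z_k)$ and $J(z_k)$, and returns a point $z_{K+1}$. Each point may be any measurable function of a random seed and the earlier answers. Points at which only $F$ is used are counted too, so an iteration of the methods in [5–7] costs two evaluations.

For $K<n$, Gram–Schmidt orthogonalization gives an adapted frame of length $t=K+1$ with $z_k\in V_k$. It therefore suffices to bound $\|F\|$ from below on $V_t\cap\mathbb B_Q$. The coordinates of the output in this frame are random, but there are few of them. Suppose that, for some $y$ and every deterministic $c$ with $\|c\|^2\le Q$,

$$\mathbb P\big(\|F(x_t)\|^2<y-\epsilon\big)\le e^{-\delta n}.$$

Then (2.2) and a net of mesh $\epsilon/(2L^2)$ in the ball of $\mathbb R^t$ give

$$\mathbb P\Big(\min_{V_t\cap\mathbb B_Q}\|F\|^2<y-2\epsilon\Big)\le\Big(1+\frac{4L^2\sqrt Q}\epsilon\Big)^te^{-\delta n}+e^{-n}. \tag{3.1}$$

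For fixed $c$, every nondecreasing sequence $P_k$ provides such a bound.

**Lemma 3.1.** *In the setting of Lemma 2.2, suppose that $P_j\le\dots\le P_t$. Put $w_k=P_k-b_k$, $y_j=\alpha w_j\nu_j/P_j$ and*

$$y_k=\frac{w_k}{w_k+\beta_k}\Big(y_{k-1}-\lambda(P_{k-1},b_{k-1})T_k\Big)_++\frac{\alpha w_k\nu_k}{P_k},\qquad j<k\le t. \tag{3.2}$$

*Then $\mathbb P(\|F(x_t)\|^2<y_t-\epsilon)\le e^{-\delta n}$.*

*Proof.* For every $d$ we have $f_k+A_{k-1}\Pi_kd=F_{k-1}+A_{k-1}(s_k+\Pi_kd)$ and $\|s_k+\Pi_kd\|^2\le T_k+\|d\|^2$. Together with the monotonicity of $\Psi$ in $\lambda$, this gives

$$Y_k^-(P_k)\ge Y_k^-(P_{k-1})\ge Y_{k-1}(P_{k-1})-\lambda(P_{k-1},b_{k-1})T_k. \tag{3.3}$$

If the bracket in (3.2) is negative for some $k$, replace $j$ by the last such $k$. This does not change $y_t$. Now combine (2.5), (3.3) and $Y_j^-\ge0$ to obtain

$$\|F(x_t)\|^2\ge Y_t(P_t)\ge y_t+\sum_{k=j}^t\omega_k\varepsilon_k(P_k),\qquad\omega_k=w_k\prod_{i=k+1}^t\frac{w_i}{w_i+\beta_i}.$$

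The weights lie in $[0,M]$, so Lemma 2.2 applies. □

The restriction to nondecreasing sequences loses nothing, as the next lemma shows.

**Lemma 3.2.** *Let $0<Q<q^*$ and $0<\epsilon<\Phi(Q)$. There is a continuous nondecreasing function $P>\xi'$ on $[0,Q]$ such that the solution of*

$$\phi'=-\lambda(P,\xi')-\frac{\xi''\phi}{P-\xi'},\qquad\phi(0)=S(P(0),0), \tag{3.4}$$

*satisfies $\phi\ge\Phi(Q)-\epsilon$ on $[0,Q]$.*

*Proof.* A solution of (3.4) decreases while it is positive and cannot cross zero upwards. So it is enough to arrange $\phi(Q)\ge\Phi(Q)-\epsilon$. For constant $P$ the solution is $S(P,q)$. If $Q\le\bar q$, take $P=\sqrt{\alpha h(Q)}$ and use (2.15).

Now let $Q>\bar q$. For $q\in[\bar q,Q]$ with $q>0$, write $b=\xi'(q)$. The infimum defining $H(q,\Phi(q))$ is attained at the unique solution $P=P_*(q)>b$ of

$$\Gamma(P,b):=(P-b)^2\Big(1-\frac{\alpha b^2}{P^2}\Big)=\xi''(q)\Phi(q). \tag{3.5}$$

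Here $\partial_P\Gamma>0$, so $P_*$ is continuously differentiable. With $s=b/P_*\in(0,1)$,

$$\Phi'=-(P_*-b)(2-\alpha s-\alpha s^2),\qquad\partial_b\Gamma=-(P_*-b)(2+2\alpha s-4\alpha s^2).$$

Differentiating (3.5) gives

$$\partial_P\Gamma\cdot P_*'=\xi'''\Phi+\xi''(\Phi'-\partial_b\Gamma)=\xi'''\Phi+3\alpha\xi''(P_*-b)s(1-s)\ge0.$$

Thus $P_*$ is nondecreasing. For a positive $q'\in[\bar q,Q]$, put $P(q)=P_*(\max\{q,q'\})$. On $[q',Q]$, both $\phi$ and $\Phi$ solve the linear equation in (3.4). Hence

$$|\phi(Q)-\Phi(Q)|\le|S(P_*(q'),q')-\Phi(q')|. \tag{3.6}$$

If $\bar q>0$, take $q'=\bar q$. By (2.15), equation (3.5) for $P=\sqrt{\alpha h(q)}$ reduces to $1-q\xi'/\xi=q\xi''/\xi'$. This says that $h'(q)=0$, which holds at $\bar q$. So $P_*(\bar q)=\sqrt{\alpha h(\bar q)}$, and the right side of (3.6) vanishes.

If $\bar q=0$, let $q'\downarrow0$. Then $P_*(q')$ stays bounded, $P_*(q')\ge\sqrt{\xi''(q')\Phi(q')}$ by (3.5), and $\xi'(q')\le q'\xi''(q')$. Thus $\xi'(q')/P_*(q')\to0$. Both terms on the right side of (3.6) tend to $\alpha\xi(0)$, which completes the proof. □

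**Theorem 3.1.** *Under Assumption 2.1, for all $Q,\epsilon>0$ there is $\delta>0$ such that, for all large $n$, the output $x$ of every method with at most $\delta n$ evaluations satisfies*

$$\mathbb P\big(x\in\mathbb B_Q\ \text{ and }\ \|F(x)\|^2<\Phi(Q)-\epsilon\big)\le e^{-\delta n}.$$

*Proof.* We may assume $Q<q^*$ and $\epsilon<\Phi(Q)$. We prove the assertion with $4\epsilon$ in place of $\epsilon$. Take $P$ and $\phi$ from Lemma 3.2, and fix $c$ with $\|c\|^2\le Q$.

Suppose first that all $T_k\le\eta$. Apply Lemma 3.1 with $j=0$ and $P_k=P(q_k)$, so that $y_0=\phi(0)$. Dropping the positive part and the last term in (3.2) can only decrease $y_t$. What remains is a consistent one-step scheme for the linear equation (3.4), whose coefficients are continuous. So for $\eta$ small enough, independently of $c$ and $t$, we have $y_t\ge\phi(q_t)-\epsilon\ge\Phi(Q)-2\epsilon$. Consequently there is $\delta_1>0$ such that, for $t\le\delta_1n$,

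$$\mathbb P\big(\|F(x_t)\|^2<\Phi(Q)-3\epsilon\big)\le e^{-\delta_1n}. \tag{3.7}$$

For general $c$ we split the long steps by adding variables. Let $N=\lceil Q/\eta\rceil$. Realize $F$ as the restriction to $\mathbb R^n$ of $\sqrt{(n+N)/n}\,\hat F$, where $\hat F$ satisfies Assumption 2.1 in $n+N$ variables.

If $c_k^2>\eta$, let $l=\lceil c_k^2/\eta\rceil$ and take $l-1$ new coordinate vectors not used so far. In the span of these vectors and $e_k$, choose an orthonormal basis $u_1,\dots,u_l$ with $\sum u_i=\sqrt l\,e_k$. Replace $e_k$ by these vectors, each with coefficient $c_k/\sqrt l$.

At most $N$ new coordinates are needed in total. The new frame is orthonormal, because all $e_k$ lie in $\mathbb R^n$. It is adapted for $\hat F$, because at each stage it reveals at least as much as the old one. The end point $x_t$ is unchanged, and all squared coefficients are at most $\eta$. Since $\|F(x_t)\|\ge\|\hat F(x_t)\|$, (3.7) holds for every $c$ when $t+N\le\delta_1n$.

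Finally, apply (3.1) with $y=\Phi(Q)-2\epsilon$ and $t/n$ small enough. □

Combining Theorems 2.2 and 3.1 gives the threshold.

**Corollary 3.1.** *Under Assumption 2.1, let $\alpha<1$.*

*(a) If $Q>q^*$, then $O(1)+\log_2\log_2(1/\epsilon)$ evaluations suffice w.h.p. to find $x\in\mathbb B_Q$ with $\|F(x)\|\le\epsilon$, for all $\epsilon\in(0,1/2)$. The $O(1)$ term is independent of $n$ and $\epsilon$.*

*(b) If $Q<q^*$, there is $\delta>0$ such that, for large $n$, no method with at most $\delta n$ evaluations finds $x\in\mathbb B_Q$ with $\|F(x)\|^2<\Phi(Q)/2$ with probability more than $e^{-\delta n}$.*

**Remark 3.1.** Part (b) is not merely a statement about the absence of roots. Montanari and Subag [10] give polynomials $\xi$ and intervals of $\alpha$ for which $q^*>1$, although roots on the unit sphere exist w.h.p.

**Remark 3.2.** The optimal schedule uses different rules at different stages, as suggested in [7]. The parameter $P$ is constant up to $\bar q$, and afterwards the minimizer in (2.12) is given by (3.5). Suppose $q^*>\bar q$ and $q\uparrow q^*$. For $\alpha<1$, (3.5) gives $\lambda\sim\sqrt{(1-\alpha)\xi''\Phi}$, which corresponds to the rule $\lambda\propto\|F\|$ of [4]. For $\alpha=1$ it gives $\lambda\asymp\Phi^{2/3}$, which corresponds to $\lambda\propto\|F\|^{4/3}$.

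## 4. Convergence rate for square systems

When $\alpha=1$, the small singular values of the Jacobian tend to zero with $n$, and Theorem 2.2 does not apply. In this section we assume

$$\alpha=1,\qquad a_1>0,\qquad a_2>0. \tag{4.1}$$

This includes the square Kostlan–Shub–Smale systems. Let $C_*$ be the positive root of $2C^4+C^3=1$, and put $r_*=C_*^{3/2}$. Numerically,

$$C_*=0.7389\ldots,\qquad r_*=0.6352\ldots.$$

**Theorem 4.1.** *Under Assumption 2.1 and (4.1), let $Q>0$ and $0<r<r_*$. There is $c_0>0$ such that, for every fixed $K$, the output $x$ of any method with $K$ evaluations satisfies*

$$\mathbb P\big(x\in\mathbb B_Q\ \text{ and }\ \|F(x)\|<c_0r^K\big)\to0\qquad(n\to\infty).$$

*Proof.* For $a\in(0,1)$, let $C$ be the positive root of $2C^4+aC^3=a$. Put

$$\omega=\frac a{2C},\qquad\theta=C^3=\frac\omega{1+\omega},\qquad\kappa=\frac{2C}{3\omega}.$$

As $a\to1$, we have $C\to C_*$ and $\kappa\to4C_*^2/3>0.72$. Fix $a$ so close to $1$ that

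$$\theta\ge r^2,\qquad2\kappa\ge1,\qquad\kappa+a/2\ge1. \tag{4.2}$$

Let $\bar w=\xi'(0)(1-a)/a$. Then $b_k/(b_k+w)\ge a$ whenever $0<w\le\bar w$.

Let $t=K+1$ and fix $c$ with $\|c\|^2\le Q$. Put $\gamma_k=\xi'(q_k)\xi''(q_k)$, which is positive and nondecreasing. Since $\xi''$ is nondecreasing, for $k\ge1$ we have

$$T_k\le\frac{\beta_k}{\xi''(q_{k-1})},\qquad\nu_k=\int_{q_{k-1}}^{q_k}(\xi'-b_{k-1})\,dq\ge\frac{\beta_k^2}{2\xi''(q_k)}. \tag{4.3}$$

Let $j$ be the last index $k\ge1$ with $\omega\beta_k>\bar w$, or $j=0$ if there is none. Then

$$\nu_j\ge\underline\nu:=\min\Big\{\xi(0),\ \frac{\bar w^2}{2\omega^2\xi''(Q)}\Big\}.$$

Choose $w_*\in(0,\bar w]$ with $2\kappa w_*^2\le a\xi''(0)\underline\nu$. It is independent of $c$ and $K$. Define

$$w_j=w_*,\qquad w_k=\max\{w_{k-1}-\beta_k,\ \omega\beta_k\}\quad(k>j),\qquad P_k=b_k+w_k.$$

The sequence $P_k$ is nondecreasing, and $\theta w_{k-1}\le w_k\le\bar w$. So Lemma 3.1 applies, with $M$ depending on $K$ but not on $c$.

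Put $U_k=\gamma_ky_k$. We have $\lambda(P_{k-1},b_{k-1})\le w_{k-1}^2/b_{k-1}$, so (3.2) and (4.3) give

$$U_j\ge2\kappa w_*^3,\qquad U_k\ge\frac{w_k}{w_k+\beta_k}\big(U_{k-1}-w_{k-1}^2\beta_k\big)+\frac a2w_k\beta_k^2. \tag{4.4}$$

Let $E_k=U_k-\kappa w_k^3$, so that $E_j\ge\kappa w_*^3$. We show by induction that $E_k\ge\theta E_{k-1}>0$. Write $w=w_{k-1}$ and $\beta=\beta_k$.

*Case 1:* $w_k=\omega\beta$. By (4.4),

$$E_k-\theta E_{k-1}\ge\theta(\kappa w^3-w^2\beta)+\Big(\frac{a\omega}2-\kappa\omega^3\Big)\beta^3.$$

The minimum of the first term over $w\ge0$ is $-4\theta\beta^3/(27\kappa^2)=-C\omega^2\beta^3/3$. The second term equals $C\omega^2\beta^3/3$. Their sum is nonnegative.

*Case 2:* $w_k=w-\beta$. By (4.4),

$$\frac{E_k}{w_k}\ge\frac{E_{k-1}}w+\beta\Big[(2\kappa-1)w-\Big(\kappa-\frac a2\Big)\beta\Big].$$

By (4.2), the bracket is nonnegative at $\beta=0$ and at $\beta=w$, hence also in between. Thus $E_k\ge(w_k/w)E_{k-1}\ge\theta E_{k-1}$.

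It follows that

$$y_t\ge y:=\frac{\kappa w_*^3\,\theta^{K+1}}{\xi'(Q)\xi''(Q)}$$

for every $c$. Lemma 3.1 and (3.1), with $\epsilon=y/4$, show that w.h.p. $\|F\|^2\ge y/2$ on $V_t\cap\mathbb B_Q$. Since $\theta\ge r^2$, the theorem follows. □

The matching upper bound comes from geometric cooling.

**Theorem 4.2.** *Under Assumption 2.1 and (4.1), let $Q>q^*$ and $r_*<r<1$. There is $C\in(C_*,1)$ with the following property. For every sufficiently large fixed $K$, some schedule of length $K$ makes the OLM algorithm return $x_K\in\mathbb B_Q$ with $\|F(x_K)\|\le r^K$ w.h.p. The schedule satisfies $T_{k+1}=CT_k$, except for a number of initial and final steps that is independent of $K$.*

*Proof.* Choose $C\in(C_*,1)$ and an integer $l\ge1$ with $C^{3-1/(2l)}<r^2$. Put $\omega=1/(2C_*)$ and $\chi=(1+\omega)^2/2$. The concave function $\chi u/(1+u)+u/2-C_*u^2$ is stationary at $u=\omega$, where it equals $C_*^3\chi$. Hence

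$$\sup_{u>0}\Big\{\frac{\chi u}{1+u}+\frac u2-Cu^2\Big\}\le C_*^3\chi<C^3\chi. \tag{4.5}$$

Let $\Lambda=(\xi'')^2/\xi'$, which is continuous and positive on $[0,Q]$. Suppose that

$$\psi_k\le\chi\Lambda(q_k)T_k^3, \tag{4.6}$$

that $T_{k+1}=CT_k$, and that $q_{k+1}\le Q$. Substituting $P=b_k+u\xi''(q_k)T_k$ in (2.9) gives

$$\frac{\psi_{k+1}}{\Lambda(q_k)T_k^3}\le\sup_{u>0}\Big\{\frac{\chi u}{u+1+o(1)}+\frac{(\frac12+o(1))u-Cu^2}{1+u\xi''(q_k)T_k/b_k}\Big\}.$$

Here $o(1)$ refers to $T_k\to0$ and is uniform in $q_k$ and $u$. For small $T_k$ the last denominator is at most $1+u$, so the expression is negative outside a fixed bounded interval. On that interval it converges uniformly to the expression in (4.5). So there is $T_*\in(0,1)$ such that (4.6) passes from $k$ to $k+1$ whenever $T_k\le T_*$. We may also require $q^*+T_*\big(l+1/(1-C)\big)\le Q$.

By Theorem 2.1, there is an initial schedule of some length $j$ with $q_j=q^*$ and $\rho_j\le\chi T_*^3\min_{[0,Q]}\Lambda$. Set $T_{j+1}=T_*$. By (2.11), (4.6) holds for $k=j+1$. Cool with ratio $C$ up to the index $K-l$, and put $T=T_{K-l}$. Then $T=O(C^K)$ and $\psi_{K-l}=O(T^3)$.

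The term $\nu_{K-l}$ is still of order $T^2$. To reduce it, finish with $T_{K-l+i}=T^{1+i/(2l)}$ for $i=1,\dots,l$. In these steps, (2.9) gives

$$\psi_{k+1}\le\psi_k+\sup_{w>0}\frac{w\nu_k-w^2T_{k+1}}{b_k+w}\le\psi_k+\frac{\nu_k^2}{4b_kT_{k+1}}=\psi_k+O\big(T^{3-1/(2l)}\big).$$

Also $\nu_K=O(T_K^2)=O(T^3)$. Therefore $\rho_K=O\big(C^{(3-1/(2l))K}\big)$, which is less than $r^{2K}$ for large $K$. Lemma 2.3 completes the proof. □

**Remark 4.1.** In both theorems $n\to\infty$ with $K$ fixed, so they do not conflict with local quadratic or cubic convergence in a fixed dimension. They show that, on these systems, no superlinear rate holds uniformly in the dimension. A method with two evaluation points per iteration has, in this limit, an asymptotic factor of at best $r_*^2=0.4035\ldots$ per iteration.

## 5. Conclusions

For Gaussian polynomial systems of fixed degree with $m/n\to\alpha\in(0,1]$, the value of the LM subproblem limits the progress of every method that uses $o(n)$ evaluations. The LM method with orthogonal steps attains this limit asymptotically. For $\alpha<1$, the number of evaluations needed to solve the system in a ball changes from bounded to at least linear in $n$ at the squared radius $q^*$. For square systems satisfying (4.1) and $Q>q^*$, the optimal limiting rate per evaluation is $C_*^{3/2}$, where $2C_*^4+C_*^3=1$.

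The results are asymptotic in $n$, and the schedules use knowledge of $\xi$ and $\alpha$. The lower bounds count all evaluation points, so they do not bound the number of Jacobians when function values are free. It remains open how to choose the schedule adaptively, whether the results extend to non-Gaussian coefficients, and whether the linear lower bound can be raised for higher degrees.
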